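\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,algorithm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf Online Detection of Nonlinear Structural Changes in Gaussian Noise: Optimal Delays via Entire Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The channels of a data stream often obey a nonlinear relation while the underlying signal moves freely. We study how fast a displacement of size $\delta$ of such a relation can be detected when the latent trajectory is arbitrary and every channel carries independent Gaussian noise of known level $\sigma$. For known compact structures, the optimal worst-case delay is asymptotically $\Delta(\delta)\log\gamma$ as the mean time to false alarm $\gamma$ grows. We prove that $\Delta(\delta)$ has the order $\delta^{-2}$ of the linear case if and only if an entire function of Gaussian growth vanishes on the structure and has positive derivative along the displacement. For a change of scale in a power law $y=x^\theta$ on a positive interval, this happens exactly when $\theta$ is rational. For almost every $\theta$ we obtain $\Delta(\delta)=\delta^{-2}\exp\{(\log(1/\delta))^{1/3+o(1)}\}$, whereas for a dense set of $\theta$ no polynomial bound holds. For $1$-Lipschitz relations in $d$ variables with $\kappa$-Lipschitz gradient and $\delta\le1/\kappa$, the worst-case delay has a transition at $\delta\asymp\kappa\sigma^2d$, below which a term $\exp\{\Theta(\kappa\sigma^2d^2/\delta)\}$ appears. Finally, for bounded signals with unknown sparse relations of this type, an exhaustive-search detector works with a window that is logarithmic in the number of channels.
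\end{abstract}

\section{Introduction}

Sensor streams in engineering and biology are usually tied together by physical laws. The pressure drop along a pipe is close to a power of the flow rate. In motion capture, the position of the wrist relative to the elbow stays on a sphere. In a reactor, the reaction rate depends exponentially on the inverse temperature. In each case the operating point may move in an unpredictable way without anything being wrong. A fault shows itself in the relation among the channels, and it is this relation that should be monitored.

\citet{xu} call a change of this kind a structural change. Building on \citet{zhang}, they represent each channel as a sparse linear combination of the others and segment the stream online. Their conclusion raises the extension to nonlinear manifolds, for example through kernel regression, as a problem for further work. The extension meets an obstacle that is absent for a known linear relation. Since every channel is noisy, a nonlinear residual is biased, and its bias depends on the unobserved operating point. A harmless movement along the manifold can therefore imitate a displacement of the manifold.

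Sequential analysis offers two relevant lines of work. One constructs detectors for geometric structures, such as subspaces \citep{jiao} or piecewise linear approximations of manifolds \citep{xie}. The other extends the theory of \citet{lorden} to composite classes of distributions and expresses the delay through an information distance between the classes \citep{uvm,saha}; see \citet{brandao} for adaptively chosen distributions. However, these results do not say how large that distance is for two nearby manifolds, or which property of a manifold controls it.

The errors-in-variables literature addresses the bias directly. \citet{stefanski} connected unbiased estimation of a function of a normal mean with entire functions, and \citet{nakamura} developed corrected scores. \citet{tsiatis} derived unbiased estimating functions from the nuisance tangent space of the latent distribution. \citet{taupin} and \citet{butucea} gave sufficient conditions for the parametric rate and upper bounds in other cases. Their latent covariates are i.i.d.\ and their response noise has an unknown law, so their model differs from ours. For smoothness classes in fixed dimension, Gaussian errors are known to force logarithmic rates \citep{fan,genovese}. However, we know of no necessary and sufficient condition for the parametric rate under arbitrary latent signals. Nor do we know of a sharp rate in that setting for a specific relation that misses the parametric rate, or of bounds that match in the intrinsic dimension.

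This paper supplies all three, for Gaussian noise of known level and for known structures. First, a structure can be monitored at the rate of a linear one if and only if it has an entire defining function of Gaussian growth (Theorem 2). Thus approximate bias corrections never reach the linear rate unless an exact correction exists. For Gaussian kernel regression this gives a critical noise level, equal to $\sqrt2$ times the bandwidth. Second, the delay for a power law depends on the arithmetic of its exponent, and we determine its loss relative to the linear rate for almost every exponent (Theorem 3). Third, for Lipschitz relations of bounded curvature we locate, up to absolute constants, the size of change at which the delay becomes exponential in the intrinsic dimension (Theorem 4). The construction behind the last result also handles unknown sparse relations among many channels (Theorem 5).

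Section 2 sets up the model, and Section 3 states the results on the optimal delay. Section 4 gives the detector for unknown relations. Section 5 applies the theory to common regression families, and Section 6 lists what remains open. The proofs are in the appendices.

\section{Nonlinear Structural Change-point Modeling}

\subsection{Illustration of the Difficulty}

Let two latent channels satisfy $y=\sin x$, and observe each with $N(0,\sigma^2)$ noise. The residual $Y_2-\sin Y_1$ has mean $(1-e^{-\sigma^2/2})\sin x$, which moves with $x$. The corrected residual $Y_2-e^{\sigma^2/2}\sin Y_1$ has mean zero along the whole curve. For $y=\sqrt x$ the explicit residual cannot be corrected exactly, but the implicit one can: $Y_2^2-\sigma^2-Y_1$ has mean zero. For $y=x^{\sqrt2}$, as we shall see, every exact correction fails, and yet the curve can be monitored almost as fast as a line.

\subsection{Notations and Basic Assumptions}

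We observe the $p$-channel stream
\begin{equation}
Y_t=X_t+\sigma\epsilon_t\in\R^p,\qquad t=1,2,\ldots
\end{equation}

\head{Assumption A1.} (Arbitrary Latent Signal) {\it The level $\sigma>0$ is known. For some filtration $(\mathcal F_t)$, the signal $X_t$ is $\mathcal F_{t-1}$-measurable, and $\epsilon_t\sim N(0,I_p)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.}

\medskip
This covers deterministic trajectories, random trajectories independent of the noise, and feedback from past observations.

\head{Assumption A2.} (Structural Change) {\it A compact set $M\subset\R^p$, a continuous field $v:M\to\R^p$ and a size $\delta>0$ are given. For an unknown $\tau\in\{0,1,\ldots,\infty\}$,
$$X_t\in M\ \text{ for }t\le\tau,\qquad X_t\in M_\delta=\{z+\delta v(z):z\in M\}\ \text{ for }t>\tau .$$}

The main example is a graph $M=\{(x,g(x)):x\in K\}$ over a compact $K\subset\R^d$. The choice $v=(0,1)$ changes $g$ into $g+\delta$, and we call it an \emph{offset}.

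Write $\varphi_\sigma$ for the $N(0,\sigma^2I)$ density, $P_z$ for $N(z,\sigma^2I)$, $\E_z$ for its expectation, and $P_\mu=\int P_z\,d\mu(z)$. We put $\partial_vf(z)=v(z)\cdot\nabla f(z)$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive constants that may vary from line to line. In Theorems 4 and 5 and their proofs they are absolute. Elsewhere they may depend on $M$, $v$ and $\sigma$.

\subsection{Model Formulation}

A detector is a stopping time $T$ of the observations. It is $\gamma$-admissible if $\E T\ge\gamma$ for every latent signal that stays in $M$. The optimal worst-case delay is
\begin{equation}
D(\gamma,\delta)=\inf_{T\ \gamma\text{-admissible}}\ \sup_{\tau<\infty,\,X}\ \operatorname{ess\,sup}\E\big[(T-\tau)^+\mid Y_1,\ldots,Y_\tau\big],
\end{equation}
where $X$ ranges over the signals allowed by (A1--A2). Define
\begin{equation}\label{eq:I}
I(\delta)=\inf_{\mu,\nu}\KL(P_\nu\,\|\,P_\mu),\qquad \Delta(\delta)=1/I(\delta)\in(0,\infty],
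\end{equation}
with $\mu$ and $\nu$ ranging over probability measures on $M$ and $M_\delta$ respectively. Point masses show that $\Delta(\delta)\ge2\sigma^2/(\delta^2\min_M|v|^2)$. Equality holds for a piece of a hyperplane moved along its unit normal. We therefore call $\Delta(\delta)\asymp\delta^{-2}$ the \emph{linear rate}.

\section{Asymptotic Properties of the Optimal Delay}

We first record that $\Delta$ governs the delay. The argument is the usual one with a least favorable pair \citep{uvm,brandao}, and we do not claim it as new.

\head{Theorem 1.} {\it Under (A1--A2), $D(\gamma,\delta)/\log\gamma\to\Delta(\delta)$ as $\gamma\to\infty$ with $\delta$ fixed. When $\Delta(\delta)$ is finite, a CUSUM rule attains this limit.}

\medskip
The proof is in Appendix A. All statements below about small $\delta$ concern this limit. For an entire function $f$ on $\C^p$ and $z\in\R^p$, the Fock norm of $f$ at $z$ is given by
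\begin{equation}\label{eq:fock}
\|f\|_z^2=\sum_{\alpha}\frac{\sigma^{2|\alpha|}}{\alpha!}|\partial^\alpha f(z)|^2
=\frac1{(\pi\sigma^2)^p}\int_{\C^p}|f(z+w)|^2e^{-|w|^2/\sigma^2}\,dw .
\end{equation}

\head{Definition 1 (Entire Certificate).} An entire function $f$ on $\C^p$, real on $\R^p$, is a \emph{certificate} for $(M,v)$ at noise level $\sigma$ if\\
(1). $f=0$ and $\partial_vf\ge1$ on $M$;\\
(2). $\sup_{z\in M}\|f\|_z<\infty$.

\medskip
By \eqref{eq:fock}, condition (2) holds whenever $|f(w)|\le Ce^{a|w|^2}$ for some $a<1/(2\sigma^2)$.

\head{Theorem 2.} {\it Under (A1--A2), as $\delta\to0$,\\
(1). if $(M,v)$ has a certificate, then $\Delta(\delta)\asymp\delta^{-2}$;\\
(2). if it has none, then $\delta^2\Delta(\delta)\to\infty$.}

\medskip
The proof is in Appendix B. No regularity of $M$ is assumed, and there is no intermediate case: the linear rate along a single sequence $\delta\to0$ already produces a certificate. Although the signal never leaves a compact real set, the answer depends on how that set continues into the whole of $\C^p$.

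The next theorem shows what can happen without a certificate. The irrationality exponent of an irrational $\theta$ is the supremum of those $m$ for which $|\theta-P/Q|<Q^{-m}$ has infinitely many rational solutions. It equals $2$ for almost every $\theta$ and, by Roth's theorem, for every algebraic irrational. A number is badly approximable if $|\theta-P/Q|\ge c/Q^2$ for all $P/Q$, as is the case for $\sqrt2$.

\head{Theorem 3.} {\it Assume (A1--A2). Let $\theta>0$, $0<x_0<x_1$, $M=\{(x,x^\theta):x_0\le x\le x_1\}$ and $v(x,y)=(0,y)$, so that $y=x^\theta$ changes into $y=(1+\delta)x^\theta$. As $\delta\to0$, with $L=\log(1/\delta)$,\\
(1). the linear rate holds if and only if $\theta$ is rational;\\
(2). if $\theta$ is badly approximable, then
$$\log\{\delta^2\Delta(\delta)\}\asymp\left(\frac{L\,(\log L)^4}{\log\log L}\right)^{1/3};$$
(3). if $\theta$ has irrationality exponent $2$, then $\log\{\delta^2\Delta(\delta)\}=L^{1/3+o(1)}$, and if it has any finite irrationality exponent, then $\Delta(\delta)=\delta^{-2-o(1)}$;\\
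(4). for a dense $G_\delta$ set of $\theta$, $\limsup_{\delta\to0}L^{-1}\log\Delta(\delta)=\infty$.}

\medskip
The proof is in Appendix C. An irrational power law admits no exact bias correction, but it typically loses only a subpolynomial factor. Part (4) shows that an arithmetic condition is needed for this, so real analyticity alone does not guarantee a polynomial delay. A related dependence on Diophantine properties was found by \citet{coman} for the size of polynomials on the curves $(e^t,e^{\theta t})$.

We now keep track of the dimension. Let $\mathcal G_d(\kappa)$ consist of the functions $g:\R^d\to\R$ such that $|\nabla g|\le1$ and $\nabla g$ is $\kappa$-Lipschitz. Let $\Delta^*(\delta)$ be the supremum of $\Delta(\delta)$ for an offset, over all $g\in\mathcal G_d(\kappa)$ and all compact $K\subset\R^d$. Put
$$\eta=\kappa\sigma^2d^2/\delta .$$

\head{Theorem 4.} {\it Under (A1--A2), there is an absolute constant $c>0$ such that for all $d\ge1$ and $\kappa,\sigma,\delta>0$,\\
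(1). if $\delta\ge2\kappa\sigma^2d$, then $2\sigma^2/\delta^2\le\Delta^*(\delta)\le16\sigma^2/\delta^2$;\\
(2). if $\delta\le\min\{c\kappa\sigma^2d,\,1/\kappa\}$, then
$$\max\{2\sigma^2/\delta^2,\ e^{c\eta}\}\le\Delta^*(\delta)\le24\sigma^2/\delta^2+e^{48\eta}.$$
The upper bound in (2) holds for every $\delta$.}

\medskip
The proof is in Appendix D. The bias of the plain residual is at most $\kappa\sigma^2d/2$. Above this scale the plain residual is optimal up to a constant, and curvature costs nothing. A constant factor below it, the worst-case delay of every detector is exponential in $d$. For fixed $d$, the behavior $e^{c/\delta}$ corresponds to the logarithmic rates of \citet{fan} and \citet{genovese}. The new information is the location of the transition and the factor $d^2$ in both bounds.

\section{Online Detection via Debiased Residuals}

In this section the relations are unknown and may change many times. We replace (A2) by a nonlinear version of the self-expressive assumption of \citet{xu}.

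\head{Assumption A3.} (Nonlinear Self-Expression) {\it All $X_t$ lie in a known cube $[-H,H]^p$. Time is divided into segments. On each segment, every channel $i$ in a given monitored set satisfies $X_{i,t}=g(X_{S,t})$, where $g\in\mathcal G_d(\kappa)$ and the set $S\not\ni i$ of $d$ channels are unknown and depend on $i$ and on the segment.}

\medskip
A change can be recognized only if the trajectory contradicts every single relation. We call a window $W$ of $n$ consecutive times \emph{$\delta$-incompatible} if, for some monitored $i$,
$$\min_{S\not\ni i,\,|S|=d}\ \inf_{g\in\mathcal G_d(\kappa)}\ \frac1n\sum_{t\in W}\{X_{i,t}-g(X_{S,t})\}^2\ge\delta^2 .$$

\subsection{The Detection Algorithm}

Lemma 4 in Appendix D constructs, for each $g\in\mathcal G_d(\kappa)$, an explicit function $\hat g_{\sigma,\delta}$ with $|\hat g_{\sigma,\delta}*\varphi_\sigma-g|\le\delta/4$. Let $\mathcal N\subset\mathcal G_d(\kappa)$ be a finite set that approximates, uniformly within $\delta/8$ on $[-H,H]^d$, every member of $\mathcal G_d(\kappa)$ whose graph meets $[-H,H]^{d+1}$. Such a set exists by the Arzel\`a--Ascoli theorem and does not depend on $p$. Algorithm 1 estimates squared residuals by the standard device of splitting a Gaussian observation into two independent ones.

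\begin{algorithm}[htb]
\caption{Debiased residual detector for unknown relations}
\textbf{Input:} noise level $\sigma$, size $\delta$, net $\mathcal N$, window length $n$.\\
\textbf{Initialize:} $\hat g=\hat g_{\sqrt2\sigma,\,\delta/2}$ for each $g\in\mathcal N$.\\
\textbf{Iterate} for $t=1,2,\ldots$
\begin{enumerate}
\item Draw an independent $\epsilon'_t\sim N(0,I_p)$ and set $Y_t^\pm=Y_t\pm\sigma\epsilon'_t$.
\item Compute $Q_t(i,S,g)=\{Y^+_{i,t}-\hat g(Y^+_{S,t})\}\{Y^-_{i,t}-\hat g(Y^-_{S,t})\}$.
\item If $t\ge n$, raise an alarm when $\max_i\min_{S,\,g\in\mathcal N}\sum_{j=t-n+1}^tQ_j(i,S,g)>n\delta^2/4$.
\end{enumerate}
\textbf{End}
\end{algorithm}

\subsection{Parameter Selection}

\head{Theorem 5.} {\it Assume (A1) and (A3). Fix a horizon $N$ and a level $a\in(0,1)$, and let
$$n\ge C\Big(1+\frac{\sigma^2}{\delta^2}+e^{C\eta}\,\mathbf 1\{\delta<8\kappa\sigma^2d\}\Big)^2\log\frac{2Np^{d+1}|\mathcal N|}{a}$$
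for a sufficiently large absolute constant $C$. With probability at least $1-a$, up to time $N$,\\
(1). Algorithm 1 raises no alarm on a window contained in one segment;\\
(2). it raises an alarm at the end of every $\delta$-incompatible window.}

\medskip
The proof is in Appendix E. The number of channels enters only through $d\log p$, and no training data are required. The algorithm searches over all $S$ and $g$, so this is a statistical guarantee and not a computational one. We do not claim that the window length is optimal.

\section{Case Studies}

Theorem 2 turns the study of a regression family into a question of complex analysis. Throughout this section, $M$ is the graph of a continuous $g$ over a compact $K$ with nonempty interior, and the change is an offset.

\subsection{Elementary Relations and Shallow Networks}

Suppose that $g=g_1/g_2$, where $g_1,g_2$ are real entire functions of order less than $2$ and $g_2>0$ on $K$. A multiple of $yg_2(x)-g_1(x)$ is then a certificate at every noise level. This covers polynomials, rational functions without poles on $K$, and exponential and trigonometric sums. It also covers every network $\sum_jc_j\tanh(w_j\cdot x+b_j)$, with $g_2=\prod_j\cosh(w_j\cdot x+b_j)$. For $g=\log x$, a multiple of $e^y-x$ is a certificate.

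Conversely, by the implicit function theorem a certificate forces $g$ to be real analytic inside $K$. Splines and ReLU networks with a genuine knot inside $K$ therefore miss the linear rate.

\subsection{Gaussian Kernel Regression}

\head{Corollary 1.} {\it Let $g(x)=\sum_{j=1}^mc_j\exp\{-|x-x_j|^2/(2h^2)\}$ be nonzero. The linear rate holds if $\sigma<\sqrt2h$ and fails if $\sigma>\sqrt2h$.}

\head{Proof.} The function $f=e^{x\cdot x/(4h^2)}\{y-g(x)\}$ vanishes on $M$ and has $\partial_yf\ge1$ there. It is bounded by $C(1+|y|)\exp\{|x|^2/(4h^2)+C|x|\}$ on $\C^{d+1}$, so it is a certificate when $\sigma^2<2h^2$.

Conversely, let $f$ be a certificate. Then $f(x,g(x))=0$ on all of $\C^d$. Write $f=y^bf_1$ with $f_1(\cdot,0)\not\equiv0$. Since $g\not\equiv0$, also $f_1(x,g(x))\equiv0$. By the growth bound \eqref{eq:growth} below and the maximum principle, $|f_1(x,y)|\le C\exp\{|x|^2/(2\sigma^2)+C|x|\}$ for $|y|\le2$. Cauchy's estimate then gives, for large real $x$,
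$$|f_1(x,0)|\le C|g(x)|\exp\{|x|^2/(2\sigma^2)+C|x|\}.$$
Choose a real unit vector $e$ with $q(\zeta)=f_1(\zeta e,0)\not\equiv0$, and let $k(\phi)=\limsup_{r\to\infty}r^{-2}\log|q(re^{i\phi})|$. For a nonzero entire function bounded by $Ce^{C|\zeta|^2}$, this indicator is finite and satisfies $k(0)+k(\pi/2)\ge0$ \citep{levin}. Our bounds give $k(0)+k(\pi/2)\le\sigma^{-2}-(2h^2)^{-1}$. Hence $\sigma^2\le2h^2$. \done

\medskip
The same argument applied to the Gompertz curve $g(x)=\exp(-e^x)$ gives $k(0)=-\infty$. That curve is entire, but it misses the linear rate at every noise level.

\section{Discussion and Conclusions}

For known structures in Gaussian noise, monitoring at the linear rate is equivalent to the existence of an entire certificate. Without one, the loss can be subpolynomial, as for typical power laws, or exponential, as for the worst relations of bounded curvature.

Several questions remain. We have not characterized the analytic structures with $\Delta(\delta)=\delta^{-2-o(1)}$, and Theorem 3(4) shows that not all of them qualify. The critical case $\sigma=\sqrt2h$ and the sharp constants in Theorem 4 are open. All our upper bounds use the exact noise law. Finally, a computationally efficient version of Algorithm 1 would be useful.

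\appendix

\section{Proof of Theorem 1}

If $M$ meets $M_\delta$, a constant signal in the intersection shows that $D(\gamma,\delta)\ge\gamma$ and $I=0$. Suppose that the two sets are disjoint. By weak compactness and lower semicontinuity, some pair $(\mu,\nu)$ attains \eqref{eq:I}. Gaussian convolution is injective, so $I>0$. Put $r=dP_\nu/dP_\mu$.

The density ratio of any two mixtures over $M\cup M_\delta$ is at most $e^{C(1+|y|)}$, which justifies differentiation under the integral. Moving $\mu$, and then $\nu$, toward a point mass gives the optimality conditions
\begin{equation}\label{eq:lfd}
\E_zr\le1\quad(z\in M),\qquad \E_{z'}\log r\ge I\quad(z'\in M_\delta).
\end{equation}

Let $T$ be the first $t$ with $\max_{k\le t}\prod_{j=k}^tr(Y_j)\ge\gamma$. If no change occurs, $\sum_{k\le t}\prod_{j=k}^tr(Y_j)-t$ is a supermartingale, and optional stopping gives $\E T\ge\gamma$. After $\tau$, the variables $\min\{\log r(Y_j),b\}$ have conditional mean at least $I-o(1)$ as $b\to\infty$, uniformly in the signal. Stopping their sum when it first reaches $\log\gamma$ bounds the delay by $(\log\gamma+b)/(I-o(1))$. Take $b=\sqrt{\log\gamma}$.

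For the converse, draw $X_t$ independently from $\mu$ before the change and from $\nu$ after it. The theorem of \citet{lorden} states that, for i.i.d.\ observations changing from $P_\mu$ to $P_\nu$, every rule with mean time to false alarm at least $\gamma$ has worst-case delay at least $(1-o(1))\log\gamma/\KL(P_\nu\|P_\mu)$. \done

\section{Proof of Theorem 2}

We use two standard facts. First, the Cauchy--Schwarz inequality and $\int(\sqrt{dQ}-\sqrt{dP})^2\le\KL(Q\|P)$ give
\begin{equation}\label{eq:hel}
(\E_Qu-\E_Pu)^2\le2\KL(Q\|P)\,(\E_Pu^2+\E_Qu^2).
\end{equation}
Second, $u\mapsto f=u*\varphi_\sigma$ is an isometry from $L^2(P_z)$ onto the entire functions with $\|f\|_z<\infty$ \citep{bargmann}, and
\begin{equation}\label{eq:growth}
|f(w)|\le\|f\|_z\exp\{|w-z|^2/(2\sigma^2)\},\qquad w\in\C^p.
\end{equation}
The preimage $u$ does not depend on $z$, by uniqueness of Laplace transforms.

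\head{Lemma 1.} {\it If $I(\delta)>0$, there is a real entire function $f_\delta$ such that $f_\delta\le0$ on $M$, $f_\delta\ge I(\delta)/(2\delta)$ on $M_\delta$, and $\|f_\delta\|_z^2\le2|v(z)|^2/\sigma^2$ for all $z\in M$.}

\head{Proof.} Take $r$ from \eqref{eq:lfd} and set $f_\delta=\delta^{-1}(\sqrt r-1)*\varphi_\sigma$. Jensen's inequality gives $\E_z\sqrt r\le1$ on $M$ and $\E_{z'}\sqrt r\ge e^{I/2}$ on $M_\delta$. This proves the first two claims.

Fix $z\in M$ and put $z'=z+\delta v(z)$, $\ell=dP_{z'}/dP_z$ and $k=\KL(P_{z'}\|P_z)=\delta^2|v(z)|^2/(2\sigma^2)$. Using $\log s\le2(\sqrt s-1)$ and then $\E_zr\le1$, we get
$$0\le\E_{z'}\log r=k+\E_{z'}\log(r/\ell)\le k+2\big(\E_z\sqrt{r\ell}-1\big)\le k-\E_z(\sqrt r-\sqrt\ell)^2 .$$
Also $\E_z(\sqrt\ell-1)^2\le k$. Hence $\E_z(\sqrt r-1)^2\le4k$, which is the norm bound. \done

\head{Part (2).} Suppose that $I(\delta)\ge c\delta^2$ along a sequence $\delta\to0$. By \eqref{eq:growth} and Montel's theorem, a subsequence of $f_\delta$ converges locally uniformly, with all derivatives, to a real entire $f$. For $z\in M$ we have
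$$f_\delta(z)\le0\le f_\delta(z+\delta v(z)),\qquad \delta^{-1}\{f_\delta(z+\delta v(z))-f_\delta(z)\}\ge c/2 .$$
In the limit, $f(z)=0$ and $\partial_vf(z)\ge c/2$. Fatou's lemma preserves the norm bound. Thus $2f/c$ is a certificate.

\head{Part (1).} Let $f=u*\varphi_\sigma$ be a certificate and $V=\sup_M\E_zu^2$. Let $u_\delta$ be $u$ clipped to $[-8V/\delta,\,8V/\delta]$. With $z,z',\ell$ as above, $\E_zu=0$ gives
$$|\E_zu_\delta|\le\E_z|u-u_\delta|\le\delta/8.$$
Put $s=v(z)\cdot(Y-z)/\sigma^2$. Uniformly in $z$, we have $\ell=1+\delta s+O(\delta^2)$ in $L^2(P_z)$, and $\E_z[us]=\partial_vf(z)\ge1$. By H\"older's and Chebyshev's inequalities,
$$|\E_z[(u-u_\delta)s]|\le V^{1/2}(\E_zs^4)^{1/4}P_z(|u|>8V/\delta)^{1/4}=o(1)$$
uniformly in $z$. Therefore $\E_{z'}u_\delta=\E_z[u_\delta\ell]\ge(7/8-o(1))\delta$. Finally,
$$\E_{z'}u_\delta^2\le V+(8V/\delta)V^{1/2}\|\ell-1\|_{L^2(P_z)}\le C .$$
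These bounds pass to mixtures, and \eqref{eq:hel} gives $I(\delta)\ge c\delta^2$ for small $\delta$. The reverse bound was noted after \eqref{eq:I}. \done

\section{Proof of Theorem 3}

\head{Part (1).} If $\theta=P/Q$, a multiple of $y^Q-x^P$ is a certificate. If $\theta$ is irrational and an entire $f$ vanishes on $M$, then $f(e^t,e^{\theta t})=0$ for all $t\in\C$. For imaginary $t$ these points are dense in the unit torus, so $f\equiv0$. Now apply Theorem 2.

\medskip
For the remaining parts, let $\mathcal E=[\log x_0,\log x_1]\subset[-A,A]$. Let $\gap(J)$ be the largest gap left in $\R/\mathbb Z$ by the points $b\theta$, $0\le b\le J$, so that $\gap(J)\ge1/(J+1)$. Put
$$\beta=\log L,\qquad n=\lceil3L/\log\beta\rceil,\qquad R=n/\beta .$$
We take $\delta$ small throughout. We use the two-constants theorem and Beurling's estimate \citep{garnett}. The latter says that if a closed connected set meets the circles of radii $r_1<r_2$ about a point, then Brownian motion from that point reaches the outer circle before the set with probability at most $C\sqrt{r_1/r_2}$.

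\subsection{The upper bound on the delay}

The idea is that nearly equal moments on $M$ and $M_\delta$ force a function of exponential type to change sign too often.

\head{Lemma 2.} {\it Let $\theta$ be irrational. There is a constant $C_0$ such that, if the integers $J=J(\delta)$ satisfy $J=o(R)$ and $J\ge C_0\gap(J)^2n\beta$, then $\log\{\delta^2\Delta(\delta)\}\le CJ\beta$.}

\head{Proof.} The hypothesis forces $J\to\infty$. Put $\lambda_0=3\theta J+1$ and suppose, for a contradiction, that
\begin{equation}\label{eq:small}
\sqrt I\le\delta\exp\{-2\beta(\lambda_0+4J)\}.
\end{equation}

\emph{Step 1: moments.} Let $(\mu,\nu)$ attain \eqref{eq:I}, and set $D_{ab}=\int x^ay^b\,d(\mu-\nu)$. The monomial $x^ay^b$ has the unbiased estimator $\E'[(Y_1+i\sigma\epsilon_1')^a(Y_2+i\sigma\epsilon_2')^b]$, where $\E'$ averages over an independent standard normal $\epsilon'$. On $M\cup M_\delta$ its second moment is at most $\{C(a+b+1)\}^{a+b}$. By \eqref{eq:hel},
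\begin{equation}\label{eq:mom}
|D_{ab}|\le\sqrt I\,e^{\beta(a+b)}\qquad\text{for }1\le a+b\le L .
\end{equation}
Define the entire function
$$\Phi(\zeta)=\int x^\zeta\,d\mu-(1+\delta)^{3J/2}\int x^\zeta\,d\nu .$$
Call $\lambda=a+b\theta\in[\lambda_0,6R]$ a \emph{node} if $a\ge0$ and $0\le b\le3J$ are integers. The node is \emph{low} if $b\le J$ and \emph{high} if $b\ge2J$. Each closed subinterval of $[\lambda_0,6R]$ of length $\gap(J)$ contains a low node and a high node. At a node,
\begin{equation}\label{eq:node}
\Phi(\lambda)=\{(1+\delta)^b-(1+\delta)^{3J/2}\}\int x^\lambda\,d\nu+D_{ab}.
\end{equation}
The integral lies in $[e^{-A\lambda},e^{A\lambda}]$. The factor in braces has modulus at most $4J\delta$. It is at most $-\delta$ at low nodes and at least $\delta$ at high nodes.

Since $|\Phi^{(k)}(0)|\le3A^k$, the Taylor polynomial $\Pi$ of $\Phi$ of degree $n$ satisfies $|\Pi-\Phi|\le(6eA/\beta)^n\le\delta^2$ on $[0,6R]$. Set $\Psi(\zeta)=\Pi(\zeta)e^{-\beta\zeta}$. By \eqref{eq:small} and \eqref{eq:mom}, we have $|D_{ab}|\le\delta e^{\beta\lambda}$ at all nodes, and $|D_{ab}|\le\delta e^{-\beta\lambda}$ at nodes $\lambda\le\lambda_0+J$. Hence \eqref{eq:node} yields two facts.
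\begin{enumerate}
\item[(i)] At every node, $|\Psi|\le3\delta$.
\item[(ii)] In $[\lambda_0,\lambda_0+J]$, the function $\Psi$ is negative at low nodes and positive at high nodes, with modulus at least $\delta e^{-CJ\beta}$ at both.
\end{enumerate}

\emph{Step 2: growth near the real axis.} Let $S=\sup_{\lambda\ge\lambda_0}|\Psi(\lambda)|$. The Bernstein--Walsh inequality for $\Pi$ on $[\lambda_0,\lambda_0+R]$, together with $\beta R=n$, gives
$$|\Psi(\lambda_0+\zeta)|\le S\,\{e(3+4|\zeta|/R)\}^n\,e^{-\beta\Real\zeta},\qquad\zeta\in\C .$$
For real $\zeta\ge5R$ the right side is less than $S$. So $S$ is attained at some $\lambda_*\le\lambda_0+5R$. On the disc of radius $10R$ about $\lambda_0$ we have $|\Psi|\le Se^{Cn}$, and on its radius $[\lambda_0,\lambda_0+10R]$ we have $|\Psi|\le S$. The two-constants theorem in the slit disc and Beurling's estimate give
\begin{equation}\label{eq:near}
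|\Psi(\zeta)|\le Se^{U}\quad\text{if }\operatorname{dist}(\zeta,[\lambda_0,\lambda_0+5R])\le4J,
\end{equation}
where $U=Cn\sqrt{J/R}=C\sqrt{n\beta J}$. Since $J\le R$, we have $J\beta\le U$. Since $J/\gap(J)\ge\sqrt{C_0n\beta J}$, a large $C_0$ makes $J/\gap(J)$ exceed any fixed multiple of $U$.

\emph{Step 3: from the nodes to the half-line.} Let $m=\lceil U\rceil+1$. Divide $[\lambda_*,\lambda_*+J]$ into $2m$ equal cells and choose a node in every second cell. These $m$ nodes are $J/(2m)$-separated. The moduli of their Lagrange basis polynomials at $\lambda_*$ therefore sum to at most $(4m)^{m-1}/(m-1)!\le(4e)^m$. Hermite's remainder formula on the circle $|\zeta-\lambda_*|=4J$, with (i) and \eqref{eq:near}, gives
$$S\le3\delta(4e)^m+3^{-m}Se^U\le3\delta(4e)^m+S/2 .$$
Thus $S\le\delta e^{CU}$.

\emph{Step 4: counting zeros.} By (ii), $\Psi$ has $Z\ge J/(4\gap(J))$ distinct zeros in $[\lambda_0,\lambda_0+J]$. Divide them out and apply the maximum principle on $|\zeta-\lambda_0|\le4J$. This gives $|\Psi|\le3^{-Z}\delta e^{CU}$ on $[\lambda_0,\lambda_0+J]$. Comparison with (ii) shows that $Z\le CU$. This is false for large $C_0$, so \eqref{eq:small} fails. \done

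\subsection{The lower bound on the delay}

Here the idea is that the function of Lemma 1 is tiny on $M$, but must be much larger at a point of the complex curve that is not too far away.

\head{Lemma 3.} {\it Let $\theta$ be irrational and $B=\max[\log\{\delta^2\Delta(\delta)\},L^{1/4}]$, and suppose that $B\le L^{1/2}$. There is a constant $c_0>0$ such that every integer $T$ with $\gap(T)\le c_0\beta/B$ satisfies $BT^2\ge cL\beta^2/\log\beta$.}

\head{Proof.} Let $f=f_\delta$ be given by Lemma 1. By \eqref{eq:growth}, $|f(w)|\le Ce^{C|w|^2}$. So the gradient of $f$ is bounded on compact sets, and the signs in Lemma 1 give $|f|\le C\delta$ on $M$. Define
$$m(s)=\log\max\{|f(x,y)|:|x|\le e^s,\ |y|\le e^{\theta s}\}.$$
This function is convex by Hadamard's theorem. Somewhere between $M$ and $M_\delta$ we have $|\nabla f|\ge cI/\delta^2\ge ce^{-B}$. Cauchy's estimate then gives $m(s_0)\ge-B-C$ for a sufficiently large constant $s_0>A$. For $s_1=\log B/(2\max\{1,\theta\})\asymp\beta$, the growth bound gives $m(s_1)\le CB$.

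By convexity, $m(s_0+1/j)\le m(s_0)+1$ with $j=CB/\beta$. Hence $|\partial_yf|\le Cje^{m(s_0)}$ on the torus $|x|=e^{s_0}$, $|y|=e^{\theta s_0}$. Let $|f|$ attain its maximum on this torus at angles $(\phi_1,\phi_2)\in[0,2\pi)^2$. For some $u=\phi_1+2\pi b$ with $0\le b\le T$, the angle $\theta u$ is within $2\pi\gap(T)$ of $\phi_2$ modulo $2\pi$. Put $F(t)=f(e^t,e^{\theta t})$ and $t_*=s_0+iu$. If $c_0$ is small, then
\begin{equation}\label{eq:large}
|F(t_*)|\ge\tfrac12e^{m(s_0)}\ge e^{-CB},\qquad |t_*|\le CT .
\end{equation}

In the half-plane $\Real t\le s_1$ we have $|F|\le e^{CB}$, and on $\mathcal E$ we have $|F|\le Ce^{-L}$. Consider the Green potential
$$G(t)=\frac1{2|\mathcal E|}\int_{\mathcal E}\log\Big(1+\frac{4(s_1-\Real t)(s_1-s)}{|t-s|^2}\Big)\,ds .$$
It is continuous, harmonic off $\mathcal E$, zero on the boundary line, and bounded by $G_0=C\log\beta$. The function $\log|F|+LG/G_0$ is subharmonic off $\mathcal E$ and bounded above. It is at most $CB$ on $\mathcal E$ and on the boundary line, hence throughout the half-plane. Now \eqref{eq:large} gives $LG(t_*)\le CB\log\beta$. The hypothesis on $T$ implies $T\ge\beta$, so $G(t_*)\ge c\beta^2/T^2$, and the claim follows. \done

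\subsection{Completion of the proof}

\head{Parts (2) and (3).} If $Q\le J$ is the denominator of a continued fraction convergent of $\theta$, then $\gap(J)\le3/Q$. So $\gap(J)\le C/J$ for badly approximable $\theta$, and $\gap(J)\le J^{-1/(m-1)+o(1)}$ for irrationality exponent $m$.

In the badly approximable case, Lemma 2 with $J\asymp(n\beta)^{1/3}$ gives $\log(\delta^2\Delta)\le C(L\beta^4/\log\beta)^{1/3}$. Lemma 3 then applies with $T\asymp B/\beta$ and gives $B^3\ge cL\beta^4/\log\beta$. In particular $B>L^{1/4}$, so $B=\log(\delta^2\Delta)$. This proves (2).

For exponent $2$, repeat the argument with $J=L^{1/3+\varepsilon}$ and $T=B^{1+\varepsilon}$, rounded up, and let $\varepsilon\to0$. For any finite exponent, Lemma 2 applies with $J=\lceil L^{1-\varepsilon}\rceil$ for a small $\varepsilon>0$ and gives $\log(\delta^2\Delta)=o(L)$. This proves (3).

\head{Part (4).} Fix an integer $k\ge1$ and a positive rational $\theta_0=P/Q$. We claim that if $\xi=\theta-\theta_0$ is nonzero and sufficiently small, then $I(\delta)<\delta^k$ at $\delta=\xi^2$. For each $k$, the union of these punctured neighborhoods, taken of radius less than $1/k$, is open and dense in $(0,\infty)$. Baire's theorem then gives (4). Below, constants may depend on $k$ and $\theta_0$, but not on $\xi$.

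Suppose that $I(\delta)\ge\delta^k$. Lemma 1 gives $f$ with $|f(w)|\le Ce^{C|w|^2}$, $f\le0$ on $M$ and $f\ge4\delta^k$ on $M_\delta$. On a fixed complex ball, its Taylor polynomial of degree $D$ has error at most $(C/D)^{D/2}$. This is below $\delta^k$ for some $D=O(L/\log L)$. In that polynomial substitute $x=e^t$ and $y=e^{\theta_0t+\xi s}$, with $s$ and $t$ bounded, and expand in $s$ up to degree $2k+1$. The additional error is $O(\xi^{2k+2})=o(\delta^k)$. Subtracting $2\delta^k$, we obtain
$$\Gamma(t,s)=\sum_{0\le l\le CD}\ \sum_{j=0}^{2k+1}c_{lj}\,e^{lt/Q}s^j,\qquad \Gamma(t,t)<0<\Gamma(t,t+h)\quad(t\in\mathcal E),$$
where $h=\log(1+\delta)/\xi$ and $|h|\le|\xi|$. Rescale so that $\max|c_{lj}|=1$, and put $F(t)=\Gamma(t,t)$. The sign change gives $|F|\le|\xi|e^{CD}$ on $\mathcal E$. Also $|F|\le e^{CD}$ on any fixed disc.

For $t\in i[0,2\pi Q]$, the values $F(t+2\pi iQm)$ with $0\le m\le2k+1$ determine the polynomial $\Gamma(t,\cdot)$ by interpolation. Fourier inversion in $t$ then recovers each $c_{lj}$. Both operations have norms bounded independently of $D$, so $|F|\ge c$ somewhere in a fixed disc. The two-constants theorem in a larger fixed disc gives $c\le|\xi|^{\omega}e^{CD}$ for a constant $\omega>0$. Since $|\xi|=e^{-L/2}$ and $D=o(L)$, this is impossible for small $\xi$. \done

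\section{Proof of Theorem 4}

The upper bounds use a nonnegative band-limited kernel, as in the multivariate Jackson theorem of \citet{yudin}. Because the kernel is a square, its deconvolution has an $L^1$ bound with no factor depending on the dimension.

\head{Lemma 4.} {\it For $g\in\mathcal G_d(\kappa)$ there is $\hat g=\hat g_{\sigma,\delta}$ such that $|\hat g*\varphi_\sigma-g|\le\delta/4$ and $(x,y)\mapsto y-\hat g(x)$ is $\Lambda$-Lipschitz, where
$$8\sigma^2\Lambda^2/\delta^2\le24\sigma^2/\delta^2+e^{48\eta}.$$
If $\delta\ge2\kappa\sigma^2d$, we take $\hat g=g$ and $\Lambda^2=2$.}

\head{Proof.} The function $b=g-g*\varphi_\sigma$ satisfies $|b|\le\kappa\sigma^2d/2$, which proves the last claim. Moreover $|\nabla b|\le\kappa\sigma\sqrt d$, and $\nabla b$ is $2\kappa$-Lipschitz.

Let $\rho^2=2\kappa d(d+4)/\delta$. Let $w$ be the real even function with $\|w\|_2=1$ whose unitary Fourier transform $\mathcal Fw(\xi)$ is a positive multiple of $(1-|\xi|^2/\rho^2)_+$. By Plancherel's identity and polar coordinates,
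$$\int|x|^2w(x)^2dx=\int|\nabla\mathcal Fw|^2=\frac{d(d+4)}{2\rho^2}.$$
Since $w^2$ is an even probability density, $|b*w^2-b|\le\kappa d(d+4)/(2\rho^2)=\delta/4$.

Define $\tilde w$ by $\mathcal F\tilde w=e^{\sigma^2|\xi|^2/2}\mathcal Fw$, and set
$$k=\sum_\alpha\frac{(-\sigma^2)^{|\alpha|}}{\alpha!}(\partial^\alpha\tilde w)^2 .$$
Expanding the last factor of $e^{\sigma^2|\xi+\zeta|^2/2}=e^{\sigma^2|\xi|^2/2}e^{\sigma^2|\zeta|^2/2}e^{\sigma^2\xi\cdot\zeta}$ shows that $k*\varphi_\sigma=w^2$. Plancherel's identity gives
$$\|k\|_1\le\sum_\alpha\frac{\sigma^{2|\alpha|}}{\alpha!}\|\partial^\alpha\tilde w\|_2^2=\int|\mathcal Fw|^2e^{2\sigma^2|\xi|^2}d\xi\le e^{2\sigma^2\rho^2}\le e^{20\eta}.$$
Take $\hat g=g+b*k$. Then $\hat g*\varphi_\sigma-g=b*w^2-b$, and $|\nabla\hat g|\le1+\kappa\sigma\sqrt d\,e^{20\eta}$. Hence $\Lambda^2\le3+2\kappa^2\sigma^2d\,e^{40\eta}$. The claim follows from $16\eta^2\le e^{8\eta}$. \done

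\head{Upper bounds.} The statistic $u=y-\hat g(x)$ has mean at most $\delta/4$ on $M$ and at least $3\delta/4$ on $M_\delta$. For $\lambda>0$, Gaussian concentration gives $\log\E_ze^{\lambda u}\le\lambda\delta/4+\lambda^2\sigma^2\Lambda^2/2$ on $M$. Apply $\KL(Q\|P)\ge\lambda\E_Qu-\log\E_Pe^{\lambda u}$ to mixtures and optimize over $\lambda$. This gives $I\ge\delta^2/(8\sigma^2\Lambda^2)$, which proves both upper bounds.

\head{Lower bounds.} The bound $2\sigma^2/\delta^2$ was noted after \eqref{eq:I}. For the exponential bound we use the flatness of Gaussian mixtures on a lattice, a standard tool in lattice cryptography \citep{micciancio}.

By the Conway--Thompson theorem, $\R^d$ contains a self-dual lattice with minimum distance at least $c\sqrt d$ \citep{milnor}. Put $r=2\sqrt{\delta/\kappa}$, and rescale this lattice to a lattice $\mathcal L$ with minimum distance $2r$. The dual lattice $\mathcal L^*$ has minimum distance $r^*\ge cd/r$. Thus $(\sigma r^*)^2\ge c_1\eta$ for an absolute constant $c_1>0$.

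Let $\psi(s)$ equal $1-2s^2$ on $[0,\frac12]$, $2(1-s)^2$ on $[\frac12,1]$, and $0$ afterwards. Set
$$g(x)=\delta\,\psi(\operatorname{dist}(x,\mathcal L)/r).$$
Then $|\nabla g|\le2\delta/r=\sqrt{\kappa\delta}\le1$, and $\nabla g$ has Lipschitz constant $4\delta/r^2=\kappa$. Let $e$ be half of a shortest vector of $\mathcal L$. We have $g=\delta$ on $\mathcal L$ and $g=0$ on $\mathcal L+e$. So $\mathcal L\times\{\delta\}$ lies on the graph of $g$, and $(\mathcal L+e)\times\{\delta\}$ lies on the graph of $g+\delta$. The last coordinate carries no information about which set is used.

Give the points $x$ of each coset probabilities proportional to $\varphi_\sigma(x)$. For either coset $\mathcal C$,
$$\sum_{x\in\mathcal C}\varphi_\sigma(x)\varphi_\sigma(y-x)=\varphi_{\sqrt2\sigma}(y)\sum_{x\in\mathcal C}\varphi_{\sigma/\sqrt2}(x-y/2),\qquad y\in\R^d .$$
By Poisson summation, the last sum and $\sum_{\mathcal C}\varphi_\sigma(x)$ both lie in $(1\pm\varepsilon)/\det\mathcal L$, where
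$$\varepsilon=\sum_{\xi\in\mathcal L^*\setminus\{0\}}e^{-\pi^2\sigma^2|\xi|^2}\le\sum_{j\ge1}(2j+3)^de^{-\pi^2j^2c_1\eta}.$$
Here a packing argument bounds the number of dual points with $jr^*\le|\xi|<(j+1)r^*$. The assumption $\delta\le c\kappa\sigma^2d$ means $\eta\ge d/c$, so $\varepsilon\le e^{-c_1\eta}$ for small $c$. Both mixture densities equal $(1+O(\varepsilon))\varphi_{\sqrt2\sigma}$, and their divergence is at most $C\varepsilon^2\le e^{-c_1\eta}$.

Finally, condition both mixing measures on a large ball $K$. The conditioned densities converge pointwise as $K$ grows. The post-change one is at most $C\varphi_{\sqrt2\sigma}$, and the pre-change one is at least a fixed multiple of $\varphi_\sigma$. By the reverse Fatou lemma, the upper limit of their divergence is at most $e^{-c_1\eta}$. Hence $\Delta^*\ge e^{c_1\eta}$. \done

\section{Proof of Theorem 5}

Given the past, $Y_t^+$ and $Y_t^-$ are independent with law $N(X_t,2\sigma^2I_p)$. Fix $(i,S,g)$ with $g\in\mathcal N$. The two factors of $Q_t$ are $e_t+\xi_t^\pm$, where $e_t$ is predictable and
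$$|e_t-\{X_{i,t}-g(X_{S,t})\}|\le\delta/8 .$$
The variables $\xi_t^\pm$ are conditionally independent, centered and sub-Gaussian with variance proxy $s^2=2\sigma^2\Lambda^2$. Lemma 4 at $(\sqrt2\sigma,\delta/2)$ gives
$$s^2/\delta^2\le C\sigma^2/\delta^2+e^{192\eta}\mathbf 1\{\delta<8\kappa\sigma^2d\}.$$
Integrate first over $\xi_t^+$, and then apply the Cauchy--Schwarz inequality in $\xi_t^-$. For $\lambda^2s^4\le1/8$ this gives, conditionally on the past,
$$\E\,e^{\pm\lambda(Q_t-e_t^2)}\le e^{2\lambda^2s^2e_t^2}(1-4\lambda^2s^4)^{-1/4}\le e^{2\lambda^2s^2(e_t^2+s^2)} .$$
Take $\lambda=\delta^2/\{32s^2(\delta^2+s^2)\}$, so that the last exponent is at most $\lambda(e_t^2+\delta^2)/16$. Let $\bar Q$ and $\bar e^2$ be the averages of $Q_t$ and $e_t^2$ over a window. Markov's inequality for the two exponential supermartingales shows that
$$|\bar Q-\bar e^2|\le\bar e^2/16+\delta^2/8$$
except with probability $2e^{-\lambda n\delta^2/16}$. By the choice of $n$, with probability at least $1-a$ this holds for all windows up to time $N$ and all $(i,S,g)$.

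On a window within one segment, each monitored $i$ has a pair $(S,g)$ with $|e_t|\le\delta/4$ throughout, and then $\bar Q<\delta^2/4$. On a $\delta$-incompatible window, some $i$ has $\bar e^2\ge(7\delta/8)^2$ for every $(S,g)$, and then $\bar Q>\delta^2/2$. \done

\begin{thebibliography}{99}\small

\bibitem[Bargmann(1961)]{bargmann} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. {\em Comm. Pure Appl. Math.} 14, 187--214.

\bibitem[Brand\~ao et al.(2020)]{brandao} Brand\~ao, F., A. Harrow, J. Lee, and Y. Peres (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. {\em IEEE Trans. Inform. Theory} 66, 5037--5054.

\bibitem[Butucea and Taupin(2008)]{butucea} Butucea, C. and M.-L. Taupin (2008). New M-estimators in semi-parametric regression with errors in variables. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.

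\bibitem[Coman and Poletsky(2010)]{coman} Coman, D. and E. Poletsky (2010). Polynomial estimates, exponential curves and Diophantine approximation. {\em Math. Res. Lett.} 17, 1125--1136.

\bibitem[Fan and Truong(1993)]{fan} Fan, J. and Y. Truong (1993). Nonparametric regression with errors in variables. {\em Ann. Statist.} 21, 1900--1925.

\bibitem[Garnett and Marshall(2005)]{garnett} Garnett, J. and D. Marshall (2005). {\em Harmonic Measure}. Cambridge University Press.

\bibitem[Genovese et al.(2012)]{genovese} Genovese, C., M. Perone-Pacifico, I. Verdinelli, and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. {\em Ann. Statist.} 40, 941--963.

\bibitem[Jiao et al.(2018)]{jiao} Jiao, Y., Y. Chen, and Y. Gu (2018). Subspace change-point detection: A new model and solution. {\em IEEE J. Sel. Top. Signal Process.} 12, 1224--1239.

\bibitem[Levin(1996)]{levin} Levin, B. Ya. (1996). {\em Lectures on Entire Functions}. American Mathematical Society.

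\bibitem[Lorden(1971)]{lorden} Lorden, G. (1971). Procedures for reacting to a change in distribution. {\em Ann. Math. Statist.} 42, 1897--1908.

\bibitem[Micciancio and Regev(2007)]{micciancio} Micciancio, D. and O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. {\em SIAM J. Comput.} 37, 267--302.

\bibitem[Milnor and Husemoller(1973)]{milnor} Milnor, J. and D. Husemoller (1973). {\em Symmetric Bilinear Forms}. Springer.

\bibitem[Nakamura(1990)]{nakamura} Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. {\em Biometrika} 77, 127--137.

\bibitem[Saha and Ramdas(2026)]{saha} Saha, A. and A. Ramdas (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

\bibitem[Stefanski(1989)]{stefanski} Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\em Comm. Statist. Theory Methods} 18, 4335--4358.

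\bibitem[Taupin(2001)]{taupin} Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. {\em Ann. Statist.} 29, 66--93.

\bibitem[Tsiatis and Ma(2004)]{tsiatis} Tsiatis, A. and Y. Ma (2004). Locally efficient semiparametric estimators for functional measurement error models. {\em Biometrika} 91, 835--848.

\bibitem[Unnikrishnan et al.(2011)]{uvm} Unnikrishnan, J., V. Veeravalli, and S. Meyn (2011). Minimax robust quickest change detection. {\em IEEE Trans. Inform. Theory} 57, 1604--1614.

\bibitem[Xie et al.(2013)]{xie} Xie, Y., J. Huang, and R. Willett (2013). Change-point detection for high-dimensional time series with missing data. {\em IEEE J. Sel. Top. Signal Process.} 7, 12--27.

\bibitem[Xu et al.(2020)]{xu} Xu, R., J. Wu, X. Yue, and Y. Li (2020). Online structural change-point detection of high-dimensional streaming data via dynamic sparse subspace learning. arXiv:2009.11713.

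\bibitem[Yudin(1976)]{yudin} Yudin, V. A. (1976). The multidimensional Jackson theorem. {\em Math. Notes} 20.

\bibitem[Zhang et al.(2021)]{zhang} Zhang, C., H. Yan, S. Lee, and J. Shi (2021). Dynamic multivariate functional data modeling via sparse subspace learning. {\em Technometrics} 63, 370--383.

\end{thebibliography}
\end{document}
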